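# Robust estimation in nonparametric autoregression with noise of unknown spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a periodic signal $S$, the coefficient of a stable first-order autoregression, when the noise is stationary with unknown spectrum. The noise is assumed to have all moments, geometrically decaying dependence and a spectral density bounded away from zero. A constant signal cannot be identified in this setting, but a varying one can. On a Sobolev ball of integer order $\beta\ge1$ we find the order of the minimax robust risk for all sufficiently small lower bounds $\delta$ on the distance from $S$ to the constants. Uniformly consistent estimation is possible exactly when $\delta n^{2\beta/(4\beta+1)}\to\infty$. For linear noise we construct an adaptive model selection procedure. When $n^{-\alpha}\le\delta\to0$ with $\alpha<1/4$, it attains the exact asymptotic minimax risk, which is Pinsker's bound plus $1/(n\delta^2)$.

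## 1. Introduction

Suppose that we observe

$$y_k=S(t_k)y_{k-1}+\varepsilon_k,\qquad t_k=k/n,\quad 1\le k\le n,\tag{1}$$

where $S$ is an unknown 1-periodic signal and $y_0$ is fixed. Pchelintsev and Povzun [1] describe the noise in (1) only as identically distributed, with mean zero and variance one. The theory on which they build [2] also assumes independence. Under that assumption, Arkoun, Brua and Pergamenshchikov [3] showed that the sharp risk bound on a Sobolev ball of order $\beta\ge2$ and size $r$ is $l_\beta(r)(\varsigma(S)/n)^{2\beta/(2\beta+1)}$. Here

$$\varsigma(S)=\int_0^1(1-S^2)\,dt,\qquad l_\beta(r)=((2\beta+1)r)^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}},$$

and $l_\beta(r)$ is Pinsker's constant [4]. Robustness in these papers concerns the marginal density of the noise. Channel noise, however, is often coloured. What can be recovered if the robust risk also ranges over the noise spectrum?

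There are two obstructions. First, equal marginal distributions are not enough. Let $y_0=0$ and $|S|<1$, and take independent $y_k\sim\mathcal N(0,v_k)$ with $v_0=0$ and $v_k=1-S^2(t_k)v_{k-1}$. Both $y_k-S(t_k)y_{k-1}$ and $y_k+S(t_k)y_{k-1}$ are standard normal, so $S$ cannot be distinguished from $-S$. We therefore assume stationarity.

Second, let $S\equiv s$ and

$$\varepsilon_k=\sigma_s(\eta_k-s\eta_{k-1}),\qquad \sigma_s=(1+s^2)^{-1/2},\qquad \eta_k\ \text{i.i.d. }\mathcal N(0,1).\tag{2}$$

Apart from an initial transient, $y_k=\sigma_s\eta_k$. Least squares then converges to $0$, and the sign of $s$ is lost. We show that the time variation of $S$ removes this obstruction, and we determine how much variation is needed.

Related ideas occur in several fields. A stationary channel adds a constant to the cepstrum, which is the basis of cepstral mean subtraction [5]. Nonstationarity has been used for blind deconvolution [6], and parameter instability for econometric identification [7]. The root cancellation in (2) is a standard example of weak identification [8]. Our preliminary estimate is a split-sample instrumental variable estimate [9]. Our consistency threshold is Ingster's testing rate [10] and parallels the condition for many weak instruments in [11]. Time-varying autoregressions have been studied in the locally stationary framework [12] and with martingale difference noise [13]. We know of no earlier minimax result for (1) with an unknown noise spectrum.

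Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2[0,1]$, and $\|X\|_p=(E|X|^p)^{1/p}$. Put $\bar S=\int_0^1S$ and $d(S)=\|S-\bar S\|$. Fix $0<\vartheta<1$, $M,r>0$ and an integer $\beta\ge1$. We use two classes of 1-periodic functions:

$$\Theta=\{|S|\le\vartheta,\ \|\dot S\|\le M\},\qquad \Theta_\beta(\delta)=\{|S|\le\vartheta,\ \|S^{(\beta)}\|^2\le r,\ d(S)\ge\delta\}.$$

The second is contained in the first if $M=\sqrt r$.

The noise class $\mathcal P$ consists of the laws of sequences $\varepsilon_k=G(\eta_k,\eta_{k-1},\dots)$, with i.i.d. $\eta_k$, $E\varepsilon_k=0$ and $E\varepsilon_k^2=1$, such that for all integers $p\ge2$ and $j\ge0$

$$\|\varepsilon_k-E(\varepsilon_k\mid\eta_{k-j+1},\dots,\eta_k)\|_p\le K_pe^{-j/K_p},\qquad f(\omega):=\sum_{h\in\mathbb Z}E(\varepsilon_0\varepsilon_h)e^{\mathrm ih\omega}\ge\frac1{K_1}.\tag{3}$$

Its subclass $\mathcal L$ consists of the linear processes $\varepsilon_k=\sum_{j\ge0}b_j\eta_{k-j}$ with centred $\eta_k$. The constants $K_p$ are fixed, and large enough for $\mathcal L$ to contain (2) when $|s|\le1/2$. With suitable constants, $\mathcal L$ contains any given i.i.d. or causal invertible ARMA noise having all moments.

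For $\mathcal Q=\mathcal P$ or $\mathcal L$, the robust risk and the minimax risk are

$$R_{\mathcal Q}(\hat S,S)=\sup_{Q\in\mathcal Q}E_{Q,S}\|\hat S-S\|^2,\qquad R^*_{\mathcal Q}(\delta)=\inf_{\hat S}\sup_{S\in\Theta_\beta(\delta)}R_{\mathcal Q}(\hat S,S).$$

All proofs are in the Appendix.

## 2. Cepstral estimation method

As in [1, 2], we pass from (1) to a regression on about $\sqrt n$ points, but we use different local statistics. Let $[x]$ be the integer part of $x$. For large $n$ set

$$m=[\sqrt n\,e^{-\sqrt{\ln n}}],\qquad L=[\ln^2n],\qquad J=[L/2].$$

We identify a sequence indexed by $1\le i\le m$ with a step function on the cells $I_i=((i-1)/m,i/m]$.

Among the indices $k$ with $t_k\in I_i$, choose three successive windows $W_i',W_i'',W_i$. Each is preceded, within the cell, by a gap of $3L$ indices. The two auxiliary windows have length $q$, and the main window has length $N=[n/m]-2q-9L$. In this section $q=[n/(4m)]$.

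For a window $W$ define the empirical spectrum and cepstrum by

$$\hat g(\omega)=\sum_{|h|\le L}e^{\mathrm ih\omega}\frac1{|W|}\sum_{k\in W}y_ky_{k-|h|},\qquad X_j=\int_{-\pi}^{\pi}\ln\max\Big(\hat g(\omega),\frac1{\ln n}\Big)\cos j\omega\,\frac{d\omega}{2\pi},$$

for $1\le j\le J$. The vectors from $W_i',W_i'',W_i$ are denoted by $X'(i),X''(i),X(i)$.

Where $S$ is close to $s$, the local spectrum is $f(\omega)|1-se^{\mathrm i\omega}|^{-2}$. Hence

$$X_j\approx a_j+\frac{s^j}{j},\qquad a_j=\int_{-\pi}^\pi\ln f(\omega)\cos j\omega\,\frac{d\omega}{2\pi}.$$

Thus $X_1$ determines $S$ up to the constant $a_1$. To find this constant, note that $X_2-X_1^2/2$ is approximately an affine function of $X_1$ with slope $-a_1$.

Let $\Pi_D$ be the orthogonal projection onto the frequencies $1\le|j|\le D$, and let $\operatorname{cl}$ be truncation to $[-1,1]$. Put

$$\tilde a_D=-\frac{(\Pi_DX_1',\,X_2''-(X_1'')^2/2)}{(\Pi_DX_1',\,X_1'')},\qquad \hat S=\operatorname{cl}\big(\overline{X_1''}+\Pi_{D_0}X_1''-\tilde a_D\big),\tag{4}$$

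with $D_0=[n^{1/(2\beta+1)}]$ and $D=\lceil(2\sqrt r/\delta)^{1/\beta}\rceil$. Here and below, the inverse of zero or of a singular matrix is taken to be zero.

**Theorem 2.1.** *There are constants $\delta_0,c,C>0$ such that, for all sufficiently large $n$ and all $0<\delta\le\delta_0$,*

$$c\,\psi_n(\delta)\le R^*_{\mathcal L}(\delta)\le R^*_{\mathcal P}(\delta)\le C\,\psi_n(\delta),$$

*where*

$$\psi_n(\delta)=n^{-\frac{2\beta}{2\beta+1}}+\min\Big(1,\ \frac1{n\delta^2}+\frac1{n^2\delta^{4+1/\beta}}\Big).$$

*The upper bound is attained by (4) if $n^2\delta^{4+1/\beta}\ge1$, and by the zero estimate otherwise.*

The theorem gives four regimes.

**Table 1.** Order of the minimax robust risk.

| Range of $\delta$ | Risk |
|---|---|
| $\delta\le n^{-2\beta/(4\beta+1)}$ | $1$ |
| $n^{-2\beta/(4\beta+1)}\le\delta\le n^{-\beta/(2\beta+1)}$ | $n^{-2}\delta^{-4-1/\beta}$ |
| $n^{-\beta/(2\beta+1)}\le\delta\le n^{-1/(4\beta+2)}$ | $n^{-1}\delta^{-2}$ |
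| $n^{-1/(4\beta+2)}\le\delta\le\delta_0$ | $n^{-2\beta/(2\beta+1)}$ |

## 3. Model selection procedure

To obtain sharp constants we use all $J$ cepstral coefficients. Take now $q=[n/(m\ln n)]$ and the pilot estimate

$$\tilde S=\operatorname{cl}(X_1''-\tilde a_m).$$

Let $F(s)=(s^j/j)_{j\le J}$ and $v(s)=F'(s)=(s^{j-1})_{j\le J}$. With $|\cdot|$ the Euclidean norm, set

$$v_i=v(\tilde S_i),\qquad \ell_i=v_i/|v_i|^2,\qquad P_i=I-v_i\ell_i^\top,\qquad Z_i=X(i)-F(\tilde S_i).$$

One Gauss–Newton step in the regression $X(i)\approx a+F(s_i)$ gives

$$\hat a=\bar P^{-1}\,\overline{PZ},\qquad Y_i=\tilde S_i+\ell_i^\top(Z_i-\hat a),\tag{5}$$

where bars denote averages over $i$.

Let $\Lambda$ be the family of Pinsker weights $\lambda_j=(1-(|j|/\nu)^b)_+$, $j\ne0$. The exponent $b$ runs over $1,\dots,[\ln n]$, and $\nu$ runs over the powers of $1+1/\ln n$ in $[2,m/\ln n]$. Let $T_\lambda$ multiply the $j$th complex Fourier coefficient by $\lambda_j$ and annihilate constants. With $\tilde\varsigma=\varsigma(\tilde S)$, define

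$$\mathcal J(\lambda)=\|T_\lambda Y\|^2-2(T_\lambda Y,Y)+\frac{2\tilde\varsigma}n\operatorname{tr}T_\lambda,$$

$$\lambda^*=\arg\min_{\lambda\in\Lambda}\mathcal J(\lambda),\qquad S^*=\operatorname{cl}(\bar Y+T_{\lambda^*}Y).\tag{6}$$

This procedure uses none of $\beta,r,\delta,\vartheta$, and no information about the noise law.

We compare it with

$$r_\lambda(S)=\|(I-T_\lambda)(S-\bar S)\|^2+\frac{\varsigma(S)}n\operatorname{tr}T_\lambda^2,$$

the risk of $T_\lambda$ as an estimate of $S-\bar S$ in white noise of intensity $\varsigma(S)/n$. The cost of the unknown spectrum is governed by the variance of the signal in the pseudo-hyperbolic distance:

$$V(S)=\frac12\int_0^1\!\!\int_0^1\Big(\frac{S(t)-S(t')}{1-S(t)S(t')}\Big)^2dt\,dt'.$$

Note that $d^2(S)/4\le V(S)\le d^2(S)/(1-\vartheta^2)^2$.

**Theorem 3.1.** *Let $0<\alpha<1/4$. Uniformly over $S\in\Theta$ with $d(S)\ge n^{-\alpha}$, the procedure (6) satisfies the oracle inequality*

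$$R_{\mathcal L}(S^*,S)\le(1+o(1))\Big(\min_{\lambda\in\Lambda}r_\lambda(S)+\frac1{nV(S)}\Big)+\frac{U_n}n,$$

*where $U_n/n^b\to0$ for every $b>0$.*

For a fixed nonconstant signal, the unknown spectrum therefore adds only a term of order $1/n$ to this bound.

## 4. Efficiency property

Both main terms in Theorem 3.1 are sharp in the minimax sense.

**Theorem 4.1.** *(i) Let $n^{-\alpha}\le\delta_n\to0$ for some $0<\alpha<1/4$. Then*

$$R^*_{\mathcal L}(\delta_n)=(1+o(1))\Big(l_\beta(r)\,n^{-\frac{2\beta}{2\beta+1}}+\frac1{n\delta_n^2}\Big),$$

*and $S^*$ attains this value.*

*(ii) If $\delta_nn^{1/(4\beta+2)}\to\infty$, then*

$$\limsup_{n\to\infty}\ \sup_{S\in\Theta_\beta(\delta_n)}\Big(\frac n{\varsigma(S)}\Big)^{\frac{2\beta}{2\beta+1}}R_{\mathcal L}(S^*,S)\le l_\beta(r).$$

Part (ii) is the bound obtained in [3] for independent noise. It now holds simultaneously for all linear noise satisfying (3). Part (i) shows that the condition on $\delta_n$ in (ii) cannot be weakened, and it gives the exact excess risk at the transition.

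## 5. Conclusion

Within the class (3), independence of the noise can be replaced by a lower bound on the variation of the signal. Consistency requires $\delta\gg n^{-2\beta/(4\beta+1)}$. For linear noise, the white-noise Pinsker bound survives exactly when $\delta\gg n^{-1/(4\beta+2)}$.

The results are asymptotic. The tuning was chosen for the proofs, and we report no simulations. We have not determined exact constants for nonlinear noise or for $\delta\le n^{-1/4+o(1)}$.

## Appendix. Proofs

### A.1. Conventions and tools

All bounds are uniform over the signal class, the noise class and the cells. We write $X=O_*(c_n)$ if $\|X\|_p\le C_p(\ln n)^{C_p}c_n$ for every $p$. This property is preserved by maxima over at most a power of $\ln n$ variables. A quantity is *negligible* if it is $O_*(n^{-A})$ for every $A$. Note that an $O_*(m/n)$ variable has all its $L_p$ norms $o(n^{-1/2})$.

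We use four standard results.

* *Burkholder's inequality.* For martingale differences and $p\ge2$, $\|\sum x_i\|_p^2\le C_p\sum\|x_i\|_p^2$.
* *Whittle's inequality* [14]. For independent centred $x_i$ and $p\ge2$, $\|x^\top Ax-Ex^\top Ax\|_p\le C_p\|A\|_{HS}\max_i\|x_i\|_{2p}^2$.
* *Bartlett's formula* [15, Proposition 7.3.1]. Let $z$ be a linear process with summable coefficients, i.i.d. centred innovations of finite excess kurtosis $\kappa_4$, covariances $\Gamma_h$ and spectrum $g=\sum\Gamma_he^{\mathrm ih\omega}$. Then
$$\sum_l\operatorname{Cov}(z_0z_{-h},z_lz_{l-h'})=\kappa_4\Gamma_h\Gamma_{h'}+2\int_{-\pi}^\pi g^2\cos h\omega\cos h'\omega\,\frac{d\omega}{2\pi}.$$
* *The van Trees inequality* [16]. In a smooth model with a product prior having compactly supported $C^1$ densities, the quadratic Bayes risk for one coordinate is at least $1/(\bar I+I_0)$. Here $\bar I$ is the averaged Fisher information in that coordinate and $I_0$ is the information of its prior.

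Let $\mathrm{osc}_i$ be the oscillation of $S$ on $I_i$. By the Cauchy–Schwarz inequality, $\sum_i\mathrm{osc}_i^2\le\|\dot S\|^2/m$. This has two consequences.

First, if $s_i$ is an average of values of $S$ on $I_i$, then $\|s-S\|\le\|\dot S\|/m$. Second, $m^{-1}\sum\mathrm{osc}_i^4\le M^4/m^3$, so Minkowski's inequality gives

$$\rho_i=O_*(\mathrm{osc}_i^2+m/n)\ \text{ for all }i\quad\Longrightarrow\quad\|\rho\|=O_*(m/n).\tag{7}$$

### A.2. The regression scheme

**Lemma A.1.** *Let $S\in\Theta$ and $Q\in\mathcal P$. Let $W$ be a window in cell $i$, for either choice of $q$, and let $s$ be the average of $S(t_k)$ over $W$. There are vectors $\check X$ and $\xi$, depending only on the $\eta_k$ with $k$ in $W$ or its preceding gap, such that $X-\check X$ is negligible and*

$$\check X=a+F(s)+\xi+\rho,\qquad E\xi=0,\quad|\xi|=O_*(\sqrt{m/n}),\quad|\rho|=O_*(\mathrm{osc}_i^2+m/n).$$

*Moreover, $E\xi_1^2+E\xi_2^2\le C/|W|$. If $Q\in\mathcal L$, then $|W|\operatorname{Cov}\xi=I+o(1)$ in operator norm.*

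*Proof.* Put $\check\varepsilon_k=E(\varepsilon_k\mid\eta_{k-L+1},\dots,\eta_k)$ and $\pi_{k,l}=\prod_{j<l}S(t_{k-j})$, and define

$$\check y_k=\sum_{l<L}\pi_{k,l}\check\varepsilon_{k-l},\qquad z_k=\sum_{l<L}s^l\check\varepsilon_{k-l}.$$

Let $\check g$ and $g^z$ be the empirical spectra of these sequences on $W$, and let $\check X$ be the cepstrum computed from $\check g$. By (3) and $|S|\le\vartheta$, the difference $y_k-\check y_k$ is negligible. The truncated logarithm has Lipschitz constant $\ln n$, so $X-\check X$ is negligible too.

Similarly, $z_k$ differs negligibly from the stationary process $\sum_{l\ge0}s^l\varepsilon_{k-l}$. This process has spectrum $g=f|1-se^{\mathrm i\omega}|^{-2}$ and geometrically decaying covariances. Hence $Eg^z-g$ is negligible. Define

$$\xi_j=\int_{-\pi}^\pi\frac{g^z-Eg^z}{g}\cos j\omega\,\frac{d\omega}{2\pi}.$$

*Means.* For $0\le h\le L$, the product $\pi_{k,l}\pi_{k-h,l'}$ has at most $2L$ factors $S(t_{k-j})$, with $j\le2L$. Expand it around $s^{l+l'}$. The quadratic remainder is $O(L^2\mathrm{osc}_i^2)$. Each linear term has average $O(L/|W|)$ over $k\in W$, by the definition of $s$. Since $\check\varepsilon$ is stationary, it follows that

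$$\sup_\omega|E\check g-Eg^z|=O_*(\mathrm{osc}_i^2+m/n).$$

*Fluctuations.* The sequences $z_kz_{k-h}=O_*(1)$ and $\check y_k\check y_{k-h}-z_kz_{k-h}=O_*(\mathrm{osc}_i)$ are $3L$-dependent in $k$. Split their sums into $3L+1$ sums of independent terms and apply Burkholder's inequality. The centred averages are $O_*(\sqrt{m/n})$ and $O_*(\mathrm{osc}_i\sqrt{m/n})$ respectively. Therefore

$$\sup_\omega|g^z-Eg^z|=O_*(\sqrt{m/n}),\qquad\sup_\omega|\check g-g-(g^z-Eg^z)|=O_*(\mathrm{osc}_i^2+m/n).$$

*Linearization.* Since $c\le g\le C$, for all real $x$ and large $n$ we have

$$|\ln\max(x,1/\ln n)-\ln g-(x-g)/g|\le C(x-g)^2\ln n.$$

Together with $-\ln|1-se^{\mathrm i\omega}|^2=2\sum_{j\ge1}j^{-1}s^j\cos j\omega$, this proves the expansion of $\check X$.

*Covariances.* The vector $\xi$ is a linear combination of the centred sample covariances of $z$ at lags $|h|\le L$, with weights

$$w_{jh}=\int_{-\pi}^\pi g^{-1}\cos j\omega\cos h\omega\,\frac{d\omega}{2\pi}.$$

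By (3), $1/g$ is analytic and bounded in a fixed strip around the real axis. Thus $|w_{jh}|\le Ce^{-||h|-j|/C}$.

At negligible cost, replace $z$ by the untruncated process. It satisfies the first condition in (3) with different constants, so for $h,h'\ge0$

$$|\operatorname{Cov}(z_0z_{-h},z_lz_{l-h'})|\le Ce^{-(|l|-\max(h,h'))_+/C}.$$

The sample covariance at lag $h$ therefore has variance at most $C(1+h)/|W|$. This gives the bound for $\xi_1$ and $\xi_2$.

The same inequality shows that, for lags $h,h'\le L$, $|W|$ times the covariance of two sample covariances equals the series in Bartlett's formula up to $O(L^2/|W|)$. Since $j\le L/2$, the weights with $|h|>L$ contribute negligibly. Also $\sum_hw_{jh}\cos h\omega=\cos(j\omega)/g$. For linear noise we obtain

$$|W|\,E\xi_j\xi_{j'}=\kappa_4\int\cos j\omega\,\frac{d\omega}{2\pi}\int\cos j'\omega\,\frac{d\omega}{2\pi}+2\int\cos j\omega\cos j'\omega\,\frac{d\omega}{2\pi}+O\Big(\frac{L^2}{|W|}\Big).$$

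The right side is $\mathbf 1_{\{j=j'\}}+O(L^2/|W|)$, and $JL^2/|W|\to0$. ∎

The vectors $\check X$ and $\xi$ are independent across windows. The expansion also holds for $X$ itself, with the negligible difference included in $\rho$.

**Lemma A.2.** *Write $d=d(S)>0$. Suppose that $1\le D\le m$, $\|S-\bar S-\Pi_DS\|\le d/2$ and $\|\dot S\|\le md/10$. Then the denominator in (4) is $B+N_2$, where $B\ge d^2/2$ is nonrandom, and*

$$\min(|\tilde a_D-a_1|,2)\le C(|N_1|+|N_2|)/d^2,\qquad N_1,N_2=O_*\big(d/\sqrt n+\sqrt D/n\big).$$

*For $q=[n/(4m)]$ we also have $EN_1^2+EN_2^2\le C(d^2/n+D/n^2)$.*

*Proof.* Write $\Pi=\Pi_D$, and let $s',s''$ be the averages of $S$ over the auxiliary windows. We have $3d^2/4\le\|\Pi S\|^2\le d^2$, and $s',s''$ are within $d/10$ of $S$. Hence $B=(\Pi s',s'')\ge d^2/2$ and $\|\Pi s'\|,\|\Pi s''\|\le2d$.

By Lemma A.1 and (7),

$$X_2''-(X_1'')^2/2+a_1X_1''=\text{const}+(\xi_2''-s''\xi_1'')+\rho,\qquad\|\rho\|=O_*(m/n).$$

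Let $N_1$ be the inner product of this function with $\Pi X_1'$. When the denominator is nonzero, $\tilde a_D-a_1=-N_1/(B+N_2)$. The first inequality follows by treating $|N_2|\le d^2/4$ and $|N_2|>d^2/4$ separately.

Let $\xi$ be any of $\xi_1'$, $\xi_1''$ and $\xi_2''-s''\xi_1''$. For nonrandom $\varphi$ we have $\sum_i(\int_{I_i}\varphi)^2\le\|\varphi\|^2/m$. Independence therefore gives

$$E(\varphi,\xi)^2\le\frac{C\|\varphi\|^2}{qm},\qquad(\varphi,\xi)=O_*\Big(\frac{\|\varphi\|}{\sqrt n}\Big).\tag{8}$$

Applying this to the trigonometric basis, we get $E\|\Pi\xi\|^2\le CD/(qm)$ and $\|\Pi\xi\|=O_*(\sqrt{D/n})$.

The terms of $N_1$ and $N_2$ without remainders have the forms $(\Pi s,\xi)$ and $(\Pi\xi_1',\xi'')$. They satisfy the claimed bounds by (8), applied in the second case conditionally on $\xi_1'$. By the Cauchy–Schwarz inequality, the other terms are $O_*\big((d+\sqrt{D/n}+m/n)\,m/n\big)$. Their $L_2$ norms are thus $o(d/\sqrt n+\sqrt D/n)$. ∎

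### A.3. Upper bound in Theorem 2.1

We may assume that $n^2\delta^{4+1/\beta}\ge1$. Then $D\le C\delta^{-1/\beta}\le Cn^{2/5}=o(m)$. Parseval's identity and Hölder's inequality give

$$\|S-\bar S-\Pi_DS\|\le\delta/2,\qquad\|\dot S\|\le d^{1-1/\beta}r^{1/(2\beta)}\le Cdn^{2/5}.$$

So Lemma A.2 applies, and

$$E\min(|\tilde a_D-a_1|,2)^2\le C\Big(\frac1{n\delta^2}+\frac{D}{n^2\delta^4}\Big).$$

By Lemma A.1 and (8), the mean squared error of $\overline{X_1''}+\Pi_{D_0}X_1''-a_1$ is at most

$$C(D_0^{-2\beta}+D_0/n+m^{-2})\le Cn^{-2\beta/(2\beta+1)}.$$

It remains to use $|\operatorname{cl}(x+y)-s|\le|x-s|+\min(|y|,2)$ for $|s|\le1$. ∎

### A.4. Proof of Theorem 3.1

*Step 1: the pilot.* Since $d=d(S)\ge n^{-\alpha}$, Lemma A.2 applies with $D=m$. Since $\alpha<1/4$, it shows that $N_2/d^2$ and $\min(|\tilde a_m-a_1|,2)$ are $O_*(\sqrt{m/n})$. If $s_i$ is the average of $S$ over $W_i$, then

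$$e_i:=s_i-\tilde S_i=O_*(\mathrm{osc}_i+\sqrt{m/n}).$$

Fix $\alpha<\alpha'<1/4$. Because $\mathrm{osc}_i\le M/\sqrt m$, Markov's inequality shows that the event

$$\Omega=\{\sup_t|\tilde S-S|\le n^{-\alpha'}\}$$

has negligible complement. The loss is at most 4, so we may work on $\Omega$. There $|\tilde S|\le(1+\vartheta)/2$ and $\sup|\tilde S-S|=o(d)$.

*Step 2: the least eigenvalue $\gamma$ of $\bar P$.* The matrix $I-\bar P$ has largest eigenvalue $1-\gamma$, so $\operatorname{tr}(I-\bar P)^2\ge1-2\gamma$. This trace is the average of $\cos^2\angle(v_i,v_{i'})$ over all pairs $i,i'$. Summing geometric series gives, up to a negligible error,

$$\sin^2\angle(v(s),v(s'))=1-\frac{(1-s^2)(1-s'^2)}{(1-ss')^2}=\Big(\frac{s-s'}{1-ss'}\Big)^2.$$

Hence $\gamma\ge V(\tilde S)$, up to a negligible error. The last ratio is Lipschitz on the relevant square, so $|V^{1/2}(\tilde S)-V^{1/2}(S)|=o(d)$. Therefore

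$$\gamma\ge(1-o(1))V(S)\ge d^2/5.\tag{9}$$

*Step 3: independence.* Steps 1 and 2 hold both for $X$ and for $\check X$. Outside an event of negligible probability, in both cases the window statistics are at most $n$, while $\gamma$ and the denominator in (4) exceed $1/n$. Replacing $X$ by $\check X$ then changes $\tilde S$ and $Y$ by at most a fixed power of $n$ times $\max|X-\check X|$.

We may therefore compute $\tilde S$ and $Y$ from $\check X$, at the cost of errors of at most $1/n$ in $Y$ and $\tilde\varsigma$. These errors are absorbed in the remainders below. Now $\tilde S$ and $\Omega$ are measurable with respect to the $\sigma$-field $\mathcal G$ generated by the auxiliary statistics. The main-window vectors $\xi(i)$ are independent of $\mathcal G$.

*Step 4: linearization.* Taylor's formula and (7) give

$$Z_i=a+v_ie_i+\xi(i)+\rho(i),\qquad\|\rho\|=O_*(m/n),$$

where $\rho$ now includes the terms of order $e_i^2$. Put $\zeta_i=\ell_i^\top\xi(i)$. Since $P_iv_i=0$ and $\ell_i^\top v_i=1$, formula (5) becomes

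$$\hat a-a=\bar P^{-1}\overline{P(\xi+\rho)},\qquad Y_i=s_i+\zeta_i-\ell_i^\top(\hat a-a)+\ell_i^\top\rho(i).\tag{10}$$

For any unit vector $x$, the average of $|P_i\bar P^{-1/2}x|^2$ equals 1. The Cauchy–Schwarz and Burkholder inequalities thus give

$$|\bar P^{-1/2}\overline{P\rho}|\le\|\rho\|,\qquad|\bar P^{-1/2}\overline{P\xi}|=O_*(n^{-1/2}).$$

By (9),

$$|\bar P^{-1}\overline{P\rho}|=O_*\Big(\frac m{nd}\Big),\qquad|\hat a-a|=O_*\Big(\frac1{\sqrt n\,d}\Big).\tag{11}$$

*Step 5: the mean level.* We have $|\bar\ell|\le1$ and $mN\sim n$. The covariance formula of Lemma A.1 gives

$$E\big((\bar\ell^\top\bar P^{-1}\overline{P\xi})^2\mid\mathcal G\big)\le\frac{1+o(1)}{mN}\,\bar\ell^\top\bar P^{-1}\bar\ell\le\frac{1+o(1)}{nV(S)}.$$

By (11), the contribution of $\overline{P\rho}$ has second moment $o(1/(nV(S)))$. All other terms of $\bar Y-\bar S$ in (10) are $O_*(1/m)$. Since $m^{-2}=n^{-1+o(1)}$,

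$$E(\bar Y-\bar S)^2\mathbf 1_\Omega\le\frac{1+o(1)}{nV(S)}+n^{-1+o(1)}.\tag{12}$$

*Step 6: the shape.* The vector $\ell_i$ is a Lipschitz function of $\tilde S_i$, with a constant independent of $J$. Thus $\|\ell-\bar\ell\|\le Cd$, and this factor cancels the $1/d$ in (11). Writing $S^\circ=S-\bar S$, we obtain

$$Y=\text{const}+S^\circ+x,\qquad x=\zeta+\varpi,\qquad\|\varpi\|=O_*(1/m).$$

Given $\mathcal G$, the $\zeta_i$ are independent and centred, with variances $(1+o(1))(1-\tilde S_i^2)/N$. For $|j|\le m/\ln n$ we have $|\int_{I_i}e^{2\pi\mathrm ijt}dt|\sim1/m$. So each such Fourier coefficient of $\zeta$ has conditional variance $(1+o(1))\varsigma/n$, where $\varsigma=\varsigma(S)\ge1-\vartheta^2$. Also $\tilde\varsigma=\varsigma+o(1)$.

Let $T=T_\lambda$ and $\mathrm{Err}(\lambda)=\|TY-S^\circ\|^2$. With $C_0$ independent of $\lambda$,

$$\mathrm{Err}(\lambda)=\|(I-T)S^\circ\|^2-2(T(I-T)S^\circ,x)+\|Tx\|^2,$$

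$$\mathcal J(\lambda)-\mathrm{Err}(\lambda)=C_0+2((I-T)S^\circ,x)-2(Tx,x)+2\tilde\varsigma\operatorname{tr}T/n.$$

We bound the random terms as follows.

* The linear forms in $\zeta$ are $O_*(\sqrt{r_\lambda/n})$, by Burkholder's inequality.
* The quadratic forms in $\zeta$ differ from their conditional means by $O_*(\sqrt{\operatorname{tr}T^2}/n)=O_*(\sqrt{r_\lambda/n})$, by Whittle's inequality.
* These means are $\varsigma\operatorname{tr}T/n+o(1)r_\lambda$ and $\varsigma\operatorname{tr}T^2/n+o(1)r_\lambda$, because $\operatorname{tr}T\le2\nu\le16\operatorname{tr}T^2$.
* The terms containing $\varpi$ are $O_*(\sqrt{r_\lambda}/m+m^{-2})$, because $\|T\zeta\|=O_*(\sqrt{r_\lambda})$.

Now use $|\Lambda|\le C\ln^3n$ and $2bc\le b^2/\ln n+c^2\ln n$. Simultaneously for all $\lambda\in\Lambda$, with a nonrandom $o(1)$,

$$|\mathrm{Err}(\lambda)-r_\lambda|+|\mathcal J(\lambda)-C_0-r_\lambda|\le o(1)\,r_\lambda+O_*(m^{-2}).$$

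Hence $\mathrm{Err}(\lambda^*)\le(1+o(1))\min_\Lambda r_\lambda+O_*(m^{-2})$. Since $\|S^*-S\|^2\le(\bar Y-\bar S)^2+\mathrm{Err}(\lambda^*)$, adding (12) proves the theorem. ∎

### A.5. Upper bounds in Theorem 4.1

For $b=\beta$ and $\nu\to\infty$,

$$r_\lambda(S)\le\frac r{(2\pi\nu)^{2\beta}}+(1+o(1))\frac{2\nu\varsigma}n\,\frac{2\beta^2}{(\beta+1)(2\beta+1)}.$$

The grid contains a value $\nu\sim\nu(rn/\varsigma)$, where

$$\nu(x)=\frac12\Big(\frac{(\beta+1)(2\beta+1)x}{\pi^{2\beta}\beta}\Big)^{1/(2\beta+1)}.$$

For this value the bound equals $(1+o(1))l_\beta(r)(\varsigma/n)^{2\beta/(2\beta+1)}$. Theorem 3.1 and $V\ge d^2/4$ now give (ii).

For (i), since $\varsigma\le1$, it suffices to show that $V(S)\ge(1-o(1))\delta_n^2$. This is clear if $d\ge2\delta_n$. Otherwise $\sup|S^\circ|^2\le2d\|\dot S\|\to0$. Then $1-S(t)S(t')\le1+\sup|S^\circ|^2=1+o(1)$, and so $V\ge(1-o(1))d^2$. ∎

### A.6. Lower bounds

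Let $S=s+u$, let the noise be (2) with the same $s$, and suppose that $\varrho=|s|+\sup|u|\le1/2$. We reveal $\eta_0$, which can only decrease the minimax risk.

The variable $w_k=y_k-\sigma_s\eta_k$ satisfies $w_k=sw_{k-1}+u(t_k)y_{k-1}$. Thus, given the past,

$$y_k\sim\mathcal N(w_k,\sigma_s^2),\qquad w_k=s^k(y_0-\sigma_s\eta_0)+\sum_{l=1}^ks^{k-l}u(t_l)y_{l-1}.\tag{13}$$

Since $\|w_k\|_p\le\varrho\|w_{k-1}\|_p+\varrho\|\eta_1\|_p$, all moments of $y_k$ are bounded. Moreover, $Ey_k^2\le1+C\varrho^2$ for $k\ge1$.

**The sharp bound in Theorem 4.1(i).** Write $\delta=\delta_n$ and fix $0<\kappa<1/2$. Choose a symmetric, compactly supported $C^1$ density with variance at most 1 and Fisher information at most $1+\kappa$. Let $\chi_0$ and $\chi_\phi$ be independent variables with this density.

Put $\nu=\nu((1-\kappa)rn)$. Let $\phi$ run over the functions $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$ with $\kappa\nu\le j<\nu$. Define

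$$s=\frac{\chi_0}{\kappa\sqrt n\,\delta},\qquad u=\sqrt2\,\delta\cos2\pi t+\sum_\phi\theta_\phi\phi,\qquad\theta_\phi=\tau_j\chi_\phi,\quad\tau_j^2=\frac{(\nu/j)^\beta-1}n.$$

For all values of the parameters, $\varrho\to0$ and

$$\delta^2\le\|u\|^2\le\delta^2+C\nu/n=(1+o(1))\delta^2.$$

Also $E\|u^{(\beta)}\|^2\le(1-\kappa+o(1))r$, and the random summands of $\|u^{(\beta)}\|^2$ are independent and bounded by $C/\nu$. By Hoeffding's inequality, $S\in\Theta_\beta(\delta)$ with probability at least $1-e^{-c\nu}$. Estimates may be truncated to $[-1,1]$, so the minimax risk is at least the Bayes risk minus $4e^{-c\nu}$.

Differentiate (13) with the observations held fixed, and apply Young's convolution inequality. The Fisher informations satisfy

$$I_{\theta_\phi}\le\frac{\sum_l\phi^2(t_l)Ey_{l-1}^2}{\sigma_s^2(1-|s|)^2}=(1+o(1))n,\qquad I_s\le(1+o(1))n\|u\|^2+O(1)+2ns^2.$$

The term $2ns^2$ comes from $\sigma_s$. It is $O(\delta^{-2})=o(n\delta^2)$, because $n\delta^4\to\infty$.

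By Bessel's inequality and the van Trees inequality, the Bayes risk is at least

$$\frac{1-o(1)}{(1+2\kappa^2)n\delta^2}+\frac{2-o(1)}{(1+\kappa)n}\sum_{\kappa\nu\le j<\nu}\big(1-(j/\nu)^\beta\big).$$

We have $\frac{2\nu(rn)}n\frac\beta{\beta+1}=l_\beta(r)n^{-2\beta/(2\beta+1)}$. Letting $n\to\infty$ and then $\kappa\to0$ completes the proof of Theorem 4.1. ∎

**The lower bound in Theorem 2.1.** Use the same prior with $s=0$, $\kappa=1/4$ and a sufficiently small fixed $\delta=\delta_0$. Then $I_{\theta_\phi}\le Cn$, which gives $R^*_{\mathcal L}(\delta_0)\ge cn^{-2\beta/(2\beta+1)}$. Since $R^*_{\mathcal L}$ is nonincreasing, it remains to obtain the second term of $\psi_n(\delta)$ for $n^{-2\beta/(4\beta+1)}\le\delta\le\delta_0$.

Take a smooth function $\varphi$ supported in $[1/4,1/2]$, with $\int\varphi=0$ and $\|\varphi\|=1$. Let $D=[c_0\delta^{-1/\beta}]$, where $c_0^{2\beta}\|\varphi^{(\beta)}\|^2=r$. Then $1\le D\le Cn^{2/5}$ if $\delta_0$ is small. With independent uniform signs $\epsilon_i$, put

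$$u=\sum_{i=1}^D\epsilon_iu_i,\qquad u_i(t)=\delta\varphi(Dt-i+1),\qquad s=\pm\Delta.$$

For small $\delta_0$ and $\Delta$, all these signals lie in $\Theta_\beta(\delta)$, and $\bar S=\pm\Delta$. The conditional variance $\sigma^2=\sigma_\Delta^2$ is the same for both signs of $s$.

Split time into the blocks $B_i=\{k:(i-1)/D<t_k\le i/D\}$. Define an auxiliary law by replacing $w_k$ in (13), for $k\in B_i$, with $\epsilon_iV_k$, where

$$V_k=\sum_{l\in B_i,\ l\le k}s^{k-l}u_i(t_l)y_{l-1}.$$

Under this law the blocks are independent, because $u_i$ vanishes at the first index of $B_i$. The moments of $y_k$ remain bounded, by the same recursion as before.

If $k_i$ is the index preceding $B_i$, then $w_k-\epsilon_iV_k=s^{k-k_i}w_{k_i}$. Each bump vanishes on the second half of its block, so $Ew_{k_i}^2\le C2^{-n/D}$ for $i\ge2$ under the true law. For every choice of signs, the Kullback–Leibler divergence of the true law from the auxiliary law is therefore at most $C\Delta^2$. By Pinsker's inequality, their total variation distance is at most $C\Delta$.

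Now keep $\sigma$ fixed, let $s$ vary over $[-\Delta,\Delta]$, and average the auxiliary law over the signs. On one block its density with respect to i.i.d. $\mathcal N(0,\sigma^2)$ variables is

$$e^{-H/2}\cosh A,\qquad A=\sigma^{-2}\sum_{k\in B_i}y_kV_k,\qquad H=\sigma^{-2}\sum_{k\in B_i}V_k^2.$$

Let a dot denote $\partial/\partial s$, and put $\mu^2=n\delta^2/D$. Young's inequality gives

$$\sum_{k\in B_i}(\|V_k\|_8^2+\|\dot V_k\|_8^2)\le C\mu^2.$$

Since $y_k=\epsilon_iV_k+\sigma\eta_k$, Burkholder's inequality yields

$$\|A\|_4+\|\dot A\|_4\le C(\mu+\mu^2),\qquad\|\dot H\|_2\le C\mu^2.$$

The score is $\dot A\tanh A-\dot H/2$, and $|\tanh A|\le|A|$. So the Fisher information of the block is at most $C\mu^4$ when $\mu\le1$. For every $\mu$ it is at most the information with $\epsilon_i$ known, which is at most $C\mu^2$. The total information is thus at most

$$CD\min(\mu^2,\mu^4)=C\min(n\delta^2,\ n^2\delta^4/D).$$

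Integrating the derivative of the square root of the density over $[-\Delta,\Delta]$ bounds the Hellinger distance between the two auxiliary mixtures. Consequently the two true mixtures have total variation distance at most

$$C\Delta\Big(1+\min(n\delta^2,\ n^2\delta^4/D)^{1/2}\Big).$$

This is at most $1/2$ if

$$\Delta^2=c\min\Big(1,\ \frac1{n\delta^2}+\frac D{n^2\delta^4}\Big)$$

with $c$ small. Finally, $\|\hat S-S\|^2\ge(\int\hat S-\bar S)^2$, and $\bar S$ differs by $2\Delta$ between the mixtures. The two-point testing bound gives $R^*_{\mathcal L}(\delta)\ge\Delta^2/4$. Since $D\asymp\delta^{-1/\beta}$, Theorem 2.1 follows. ∎
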